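# An O(log log h)-Approximation for K-Route Multiway Cut for Every Fixed K

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *K-route multiway cut* problem we are given an undirected graph with edge costs and $h$ terminals. The task is to remove a cheapest set of edges so that no two terminals remain joined by $K$ edge-disjoint paths. Chekuri and Khanna gave a poly-logarithmic approximation for $K=2$ and left larger $K$ open. For $K\ge4$ and general costs, the poly-logarithmic guarantees we know of all violate the connectivity threshold.

For every fixed $K\ge 2$ we give a randomized algorithm, running in expected polynomial time, that meets the threshold exactly at expected cost $O(\log\log h)$ times the optimum. The hidden constant and the exponent of the running time depend on $K$. For unit costs we give a deterministic $O(K^3)$-approximation, also polynomial for fixed $K$. Both ratios lie below the $\Omega(\log h)$ gap between $K$-route cuts and $K$-route flows.

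## 1 Introduction

Call two nodes of an undirected graph *K-connected* if they are joined by $K$ edge-disjoint paths, and *K-separated* otherwise. A multi-route cut problem asks for a cheapest set of edges whose removal $K$-separates prescribed pairs. Such cuts are the natural bottlenecks for the fault-tolerant flows of Kishimoto [15]. Chekuri and Khanna [2] approximated the standard cut problems in this setting for $K=2$, and asked what can be done for $K\ge3$.

For $K=1$, multiway cut has a 2-approximation [4], far better than the logarithmic ratio known for multicut. It is natural to ask whether multiway cut keeps this advantage when $K>1$. Two obstacles are identified in [2], already for $K=2$. Isolating cuts can be off by a factor of about $h$, and the flow relaxation has a logarithmic integrality gap. We show that most of the advantage survives for every fixed $K$.

**K-route Multiway Cut:** The input is an undirected multigraph $G=(V,E)$, non-negative edge costs $c$, and $h\ge2$ terminals. A *solution* is an edge set whose removal $K$-separates every two terminals. We seek a solution of minimum cost. When every node is a terminal, this is the *all-pairs* problem of [11].

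**Results:** Fix $K\ge2$.

- For arbitrary costs, we find in expected polynomial time a solution of expected cost $O(\log\log h)\cdot\mathsf{OPT}$ (Theorem 2). The hidden constant grows very quickly with $K$.
- For unit costs, we find in deterministic polynomial time a solution of size $O(K^3)\cdot\mathsf{OPT}$ (Theorem 1).

The table compares these with the best earlier bounds known to us, for fixed $K$.

| Case | Earlier ratio | This paper |
|---|---|---|
| $K=2$ | $O(\log h\log\log h)$ [11] | $O(\log\log h)$ |
| $K=3$ | poly-logarithmic [16] | $O(\log\log h)$ |
| $K\ge4$ | bicriteria only [3, 11] | $O(\log\log h)$ |
| unit costs | $O(\log h\log\log h)$ [11] | $O(1)$ |

Some dependence on $K$ is to be expected. When $K$ is part of the input, the weighted two-terminal case is already as hard as densest subgraph, up to a polynomial loss in the ratio [11].

**Algorithmic ideas:** We measure progress by $\nu$, the least *number* of edges in a solution, and pay for it with decreases in $\mathsf{OPT}$, the least *cost* of a solution.

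The terminals that still need attention can be covered by $O(\nu)$ sets, each with few boundary edges and no violation inside. For a region containing a bounded number of these sets and having few boundary edges, a bounded list of deletions can imitate the action of any solution. We buy each entry of the list with probability inversely proportional to its cost. This either makes the optimum's edges in the region unnecessary, or lowers $\mathsf{OPT}$ in expectation by a constant fraction of our budget.

The algorithm runs in phases, with a budget $\theta$ per set that doubles each time. A random augmenting-path search from each set has two useful outcomes. It may find a cheap region beyond which the optimum's edges do not matter for that set, which helps to reduce $\nu$. Or it may find a flow of value $\theta$, half of which runs into the optimum.

Charging these flows to the optimum directly would lose a factor of $\log h$, because one edge can be charged in every phase. We therefore choose each flow so that its edges with load above $2^{-i}$ times their cost can be enclosed by a cut of cost $2^i\theta$. We enclose and process them with probability $2^{-i}$, at expected cost $O(\theta)$ for each $i$. Edges with relative load below $1/\log h$ can safely be charged in all phases. Hence only $O(\log\log h)$ values of $i$ are needed.

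**Related Work:** For $K=2$, the ratio $O(\log n\log h)$ of [2] was improved through algorithms for multicut: to $O(\log^2h)$ by Barman and Chawla [1], to $O(\log^{3/2}h)$ by Chuzhoy *et al.* [3], and to $O(\log h\log\log h)$ by Guruganesh, Sanità and Swamy [11]. Kolman and Scheideler treated multicut for $K=3$ [16] and the single-source problem for all $K$ [17].

The closest work is [11]. For multiway cut and any fixed $\gamma>2$, it reduces all terminal connectivities to $\gamma(K-1)$ at cost $O(\log h)\cdot\mathsf{OPT}$, or $O(1)\cdot\mathsf{OPT}$ for unit costs. It also shows that the all-pairs problem is APX-hard for $K\ge3$, and derives a constant ratio for that problem when $K=3$ from [7].

Several of our tools are adapted from elsewhere.

- Gomory–Hu trees were used to analyze multi-route cuts in [3].
- Our covering sets are a terminal version of the edge protrusions of Giannopoulou *et al.* [9], who build on Fomin *et al.* [8]. The approximation in [9] is unweighted and needs an excluded planar subcubic immersion. This condition fails here for $K\ge4$, since a cubic graph needs no deletions. Weighted protrusions for a related minor problem appear in [14].
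- Describing a subgraph by its boundary cut values is the idea behind mimicking networks [12].
- Buying with probability inverse to cost goes back to Pitt [19].
- Pushing a cut forward and then increasing a flow follows important separators [18] and flow augmentation [13].

## 2 Preliminaries

Put $k=K-1\ge1$. Constants, including those in running-time exponents, may depend on $K$ unless the dependence is displayed. We read $\log\log h$ as at least 1. Edges of cost zero are deleted at the start.

For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one end in $X$, and let $d(X)=|\delta(X)|$. Let $E[X]$ be the set of edges with both ends in $X$, and put $E^+(X)=E[X]\cup\delta(X)$. A subscript names the graph when necessary.

As observed in [2], the problem for a single pair can be solved exactly: guess the at most $k$ edges that survive in the cut, and compute a minimum cut without them.

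**LP Relaxation:** The relaxation in [2] assigns lengths to edges so that any $K$ edge-disjoint paths between two terminals have total length at least 1. The gap example for $K=2$ in [2, 6] extends to all $K$.

**Lemma 1** *For every $K\ge2$ this relaxation has integrality gap $\Omega(\log h)$, even with unit costs.*

**Proof:** Take a cubic graph on $h$ terminals with girth $g=\Omega(\log h)$ [5], and replace each edge by $k$ parallel copies. Any $K$ edge-disjoint paths between two nodes project to a subgraph with a cycle, since otherwise they would all cross one bundle. So the uniform length $1/g$ is feasible, with value $3kh/(2g)$. By Fact 1 below, a solution leaves at most $k(h-1)$ edges, so it removes at least $kh/2$. $\square$

**Conventions:** From now on we replace each terminal by a new terminal, attached to the old one by $K$ parallel edges of infinite cost. This preserves the finite-cost solutions and gives every terminal degree $K\le2k$. Our algorithms delete only edges of finite cost.

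Let $\mathsf{OPT}(G)$ be the least cost of a solution. Let $\nu(G)$ be the least cardinality of a solution, where edges of infinite cost are allowed. Then $\nu(G)\le h$, and neither quantity increases when edges are deleted. We allow a solution to list edges that have already been deleted.

A terminal is *active* if it is $K$-connected to another terminal, and $U$ denotes the set of active terminals. A solution only needs to $K$-separate the pairs in $U$. A set $X$ is *quiet* if no two terminals are $K$-connected in $G[X]$. Subsets of quiet sets are quiet.

### 2.1 Some Useful Lemmas

**Fact 1** (Gomory and Hu [10]; see [20, §15.4]) *Given a graph $H$ and a nonempty node set $U$, one can find in polynomial time a tree on $U$ and a partition of $V(H)$ into bags $V_t\ni t$, $t\in U$, with the following property. For each tree edge $st$, the union of the bags on the side of $s$ is a minimum $s$-$t$ cut.*

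We apply this when the nodes of $U$ are pairwise $K$-separated in $H$. Each tree cut then has at most $k$ edges. Consequently, if a subtree has $j$ neighbours, the union $S$ of its bags satisfies $d_H(S)\le jk$.

**Lemma 2** *Let $\mathcal T$ be a tree.*

*(a) Every node set $T'$ is contained in a set $T_0$ with $|T_0|\le2|T'|$ such that each component of $\mathcal T-T_0$ has at most two neighbours, and at most $|T_0|$ components have two.*

*(b) If the nodes have non-negative weights of total $w$, and $L>0$, then removing at most $w/L$ nodes leaves components of weight at most $L$.*

**Proof:** For (a), add the nodes of degree at least three in the smallest subtree containing $T'$. There are at most $|T'|$ of them, and a component with three neighbours would contain one. The components with two neighbours form the edges of a forest on $T_0$.

For (b), root the tree. Repeatedly select a deepest node whose remaining subtree has weight above $L$, and discard that subtree. $\square$

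**Lemma 3** *Given node sets $X_1,\dots,X_m$, one can find in polynomial time disjoint sets $X_i'\subseteq X_i$ with the same union and with $d(X_i')\le d(X_i)$.*

**Proof:** We have $d(X\setminus Y)+d(Y\setminus X)\le d(X)+d(Y)$. So $X\cap Y$ can be removed from one of the two sets without increasing its boundary size. Do this once for each pair. $\square$

## 3 Covers and Unit Costs

A *block* is a quiet set $X$ that induces a connected subgraph, contains an active terminal, and has $d(X)\le2k$. Necessarily $d(X)\ge1$. Deleting $\delta(X)$ makes all terminals of $X$ inactive. A *cover* is a family of disjoint blocks whose union contains $U$.

**Lemma 4** *A cover with at most $48k^2\nu(G)$ blocks can be found in polynomial time.*

**Proof:** Write $\nu=\nu(G)$ and assume $\nu\ge1$. We first show that some cover $\mathcal Y$ has $\sum_{Y\in\mathcal Y}d(Y)\le16k\nu$.

Let $R$ be a solution of size $\nu$, and apply Fact 1 to $G-R$ and $U$. Apply Lemma 2(a) to the tree nodes whose bags contain an end of an edge of $R$. This gives a set $T_0$ of at most $4\nu$ nodes.

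Every leaf of the tree lies in $T_0$. Otherwise its bag would have at most $k$ boundary edges in $G$ and contain exactly one active terminal, which is impossible. So each component left by $T_0$ has two neighbours, and there are at most $4\nu$ components. The union of the bags of a component is not touched by $R$. It is therefore quiet and has at most $2k$ boundary edges in $G$.

Take these unions together with the singletons $\{t\}$, $t\in T_0$. Split them into connected components, and discard those without an active terminal. The result is $\mathcal Y$.

The algorithm starts with the cover by singletons. It can list all blocks, since each is a component of $G$ after removing at most $2k$ edges. While some block contains more than $2k$ members of the current cover, it replaces those members by that block. It then applies Lemma 3, splits the sets into connected components, and discards those without an active terminal. Each iteration produces a cover and lowers $\sum d(X)$ by at least one, so the process ends in polynomial time.

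Every member $X$ of the final cover meets some $Y\in\mathcal Y$. Either $X\subseteq Y$, or $X$ contains both ends of an edge of $\delta(Y)$, because $X$ is connected. The number of members is thus at most
$$\sum_{Y\in\mathcal Y}(2k+d(Y))\le3k\sum_{Y\in\mathcal Y}d(Y)\le48k^2\nu.\qquad\square$$

**Theorem 1** *For every fixed $K\ge2$, unit-cost $K$-route multiway cut has a deterministic polynomial-time $(192(K-1)^3+3)$-approximation.*

**Proof:** Here $\nu\le\mathsf{OPT}$, so Lemma 4 gives a cover with $M\le48k^2\,\mathsf{OPT}$ blocks. Delete the unit-cost boundary edges of all blocks. There are at most $2kM$ of them.

Let $U_1$ consist of the terminals that form a block of the cover by themselves. An ordinary multiway cut for $U_1$ of cost at most $\mathsf{OPT}+kM$ exists: take an optimal solution and add the tree cuts that Fact 1 gives for $U_1$ in the remaining graph. These cuts avoid the infinite edges, which come in bundles of $K$. Delete a 2-approximate multiway cut for $U_1$ [4].

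Consider a remaining component with a $K$-connected pair of terminals. It contains at most one terminal of $U_1$, so it meets a non-singleton block $X$. Since $X$ was connected, it contains the neighbour of each of its terminals. Thus the surviving edges of $\delta(X)$ lead to pendant terminals outside $X$, each of which is inactive or belongs to $U_1$.

A simple path between terminals of $X$ cannot use these pendant nodes. As $X$ is quiet, every $K$-connected pair in the component includes its unique terminal of $U_1$. Since $K$-connectivity is transitive, there is only one such pair.

Separate that pair optimally in each component. The components are disjoint, so this costs at most $\mathsf{OPT}$ in total. The overall cost is at most $4kM+3\,\mathsf{OPT}$. $\square$

## 4 Clearing a Region

Fix a constant $q$. A *region* is a set $A$ with $d(A)\le q$ that can be made quiet by deleting at most $q$ edges. A region remains a region when edges are deleted. Any subset of a region with at most $q$ boundary edges is also a region.

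To *isolate* $A$ is to remove $\delta(A)$ together with at most $q$ edges that make $A$ quiet. In any solution, the edges in $E^+(A)$ can be replaced by these at most $2q$ edges.

The next lemma provides the bounded list. It allows a set $R$ of edges that are counted but not paid for, so that it applies to both $\mathsf{OPT}$ and $\nu$.

**Lemma 5** *There is a constant $\alpha=\alpha(K,q)$ such that, for any region $A$, one can compute in polynomial time a list of at most $\alpha$ finite-cost subsets of $E^+(A)$ with the following property. If $D\cup R$ is a solution and $c(D)<\infty$, then there are a listed set $F$ and an edge set $R'$ such that*
$$c(F)\le\alpha\,c(D\cap E^+(A)),\qquad |R'|\le|R|,$$
*and $(D\setminus E^+(A))\cup F\cup R'$ is a solution.*

**Proof:** *Types.* For $Y\subseteq V$, let $\partial Y$ be the set of nodes of $Y$ incident with $\delta(Y)$. Let $F\subseteq E[Y]$. Let each of $s,t$ be an active terminal in $Y$ or the symbol $*$, with $s\ne t$ if both are terminals.

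For $J\subseteq\partial Y$, consider the sets $C\subseteq Y$ with $C\cap\partial Y=J$, $s\in C$ and $t\notin C$, ignoring any condition on $*$. Let $\kappa_{s,t}(J)$ be the least number of edges leaving such a set in $G[Y]-F$, truncated at $K$. It equals $K$ if no such set exists.

The *type* of $F$ on $Y$ consists of four sets of functions: the functions $\kappa_{s,t}$, grouped by which of $s,t$ equal $*$. The names of the terminals are forgotten. If $d(Y)$ is bounded, so is the number of types.

Suppose $Y$ is partitioned into parts. Each function for $Y$ is obtained by minimizing, over the sides assigned to the boundary nodes of the parts, a sum of one function from each part and the number of surviving cut edges between parts. The result is then truncated at $K$. So the type on $Y$ is determined by the types on the parts and by the deleted edges between parts.

Apply this to the partition $\{Y,V\setminus Y\}$ of $V$. It shows that a solution remains a solution if its edges in $E[Y]$ are replaced by a set of the same type. The same holds for a replacement that increases no value $\kappa_{s,t}(J)$.

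*Decomposing $A$.* By enumeration, find a set $E_0\subseteq E[A]$ of at most $q$ edges whose removal makes $A$ quiet. Apply Fact 1 to $G[A]-E_0$ and $U\cap A$. If $|U\cap A|\le1$, use the single bag $A$ instead.

If there are several bags, each leaf bag contains an end of an edge of $E_0\cup\delta(A)$, since otherwise its terminal would be inactive. The tree therefore has at most $3q$ leaves, and maximum degree at most $3q$. Root it. Every bag, and every union of a bag with all its descendants, has at most $3qk+2q$ boundary edges in $G$.

*Canonical sets.* For a bag $Y$, put $\Pi=\partial Y\cup(U\cap Y)$, which has bounded size. For $J\subseteq\Pi$ and $0\le j\le k$, let $F_{J,j}$ be a cheapest subset of $E[Y]$ whose removal leaves some $C\subseteq Y$, with $C\cap\Pi=J$, having at most $j$ boundary edges in $G[Y]$. We find it by guessing the surviving edges and computing a minimum cut.

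A subset of $E[Y]$ is *canonical* if it is a union of at most one $F_{J,j}$ for each $J$. There are boundedly many canonical sets.

Given any $F\subseteq E[Y]$, choose for each $J$ the least $j\le k$ that $F$ achieves, if there is one. The union of the corresponding sets $F_{J,j}$ costs at most $2^{|\Pi|}c(F)$. Substituting it for $F$ increases no value $\kappa_{s,t}(J)$.

Call a subset of $E[A]$ canonical if its restriction to each bag is canonical. Substituting bag by bag, we can make the part of any solution in $E[A]$ canonical, while multiplying the cost of that part by at most a constant.

A cheapest canonical set of each attainable type on $A$ is found by dynamic programming up the tree. At each tree node we combine a canonical set for its bag, a type for each child subtree, and a subset of the edges between these parts. There are boundedly many combinations.

*The list.* For each $R_0\subseteq E[A]$ with $|R_0|<2q$, run the dynamic program with the costs of $R_0$ set to zero. For each type and each value of $|R_0|$, retain an output pair $(F_1,R_0)$ minimizing $c(F_1\setminus R_0)$. List $\emptyset$ and all finite-cost sets $(F_1\setminus R_0)\cup F_2$, where $(F_1,R_0)$ is retained and $F_2\subseteq\delta(A)$.

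Now let $D\cup R$ be a solution. If $|R\cap E[A]|\ge2q$, take $F=\emptyset$, and form $R'$ by replacing $R\cap E[A]$ with edges that isolate $A$.

Otherwise consider the run for $R\cap E[A]$. It shows that some retained pair $(F_1,R_0)$ has $|R_0|=|R\cap E[A]|$ and $c(F_1\setminus R_0)=O(c(D\cap E[A]))$, and that $((D\cup R)\setminus E[A])\cup F_1$ is a solution. Take
$$F=(F_1\setminus R_0)\cup(D\cap\delta(A)),\qquad R'=(R\setminus E[A])\cup R_0.\qquad\square$$

For a budget $B>0$, the procedure $\mathrm{Clear}(A,B)$ computes this list in the current graph. It then deletes each nonempty listed set $F$ independently with probability $\min\{1,\alpha B/c(F)\}$.

**Corollary 1** *The expected cost of $\mathrm{Clear}(A,B)$ is at most $\alpha^2B$. Let $D$ have finite cost, and put $\mu=c(D\cap E^+(A))$.*

*(a) If $D\cup R$ is a solution before the call and $\mu\le B$, then $(D\setminus E^+(A))\cup R'$ is a solution after it, for some $R'$ with $|R'|\le|R|$.*

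*(b) If $D$ is a solution before the call and $\mu>0$, then $D\setminus E^+(A)$ is a solution after it with probability at least $\min\{1,B/\mu\}$.*

**Proof:** Each listed set contributes at most $\alpha B$ to the expected cost. The set $F$ supplied by Lemma 5 costs at most $\alpha\mu$, which gives (a) and, with $R=\emptyset$, also (b). $\square$

## 5 K-Route Multiway Cut with General Costs

We use the parameters
$$L=3840k^4,\qquad \ell=2k+(2k+1)L,\qquad q=2k\ell,\qquad \Lambda=\lceil\log_2\log_2(4h^3)\rceil.$$
Let $N$ be a constant with $\bigl(1-(2\ell)^{-(\ell+1)}\bigr)^N\le1/L$. In a phase with budget $\theta$, we write $B_i=2^i\theta$.

### 5.1 The Algorithm

We first construct a flow whose heavily loaded arcs can be enclosed cheaply, at all scales simultaneously.

**Lemma 6** *Consider a digraph with capacities $u(a)\in(0,\infty]$, a source set $Z$ and a sink $\omega\notin Z$. Suppose every $Z$-$\omega$ cut has capacity at least $\theta$. In polynomial time one can find an acyclic unit flow $f\le u/\theta$ from $Z$ to $\omega$, and sets $A^1,\dots,A^\Lambda$, such that:*

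- *$A^i$ contains the tail of every arc $a$ with $f(a)>u(a)/B_i$;*
- *$A^i$ is either empty or the source side of a $Z$-$\omega$ cut of capacity at most $B_i$.*

**Proof:** Contract $Z$ to one node, and let $n$ be the resulting number of nodes. A unit flow with $f\le u/\theta$ exists by the max-flow min-cut theorem.

Give each arc a convex piecewise-linear cost. Its slope is 1 up to load $u(a)/B_\Lambda$, and $n^{\Lambda-i+1}$ between loads $u(a)/B_i$ and $u(a)/B_{i-1}$, for $1\le i\le\Lambda$. Arcs of infinite capacity have slope 1 throughout. Let $f$ be a minimum-cost unit flow with $f\le u/\theta$. It is acyclic because all slopes are positive.

Fix $i$, and call $a$ *heavy* if $f(a)>u(a)/B_i$. Form an auxiliary digraph from the arcs with $f(a)<u(a)/B_i$ and the reversals of the arcs with positive flow. Let $A^i$ be the set reachable in it from the tails of heavy arcs. It is empty if no arc is heavy, so assume that some arc is.

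The head of a heavy arc is not reachable from its tail. Otherwise we could divert a little flow from that arc along a simple auxiliary path. Per unit, this would save at least $n^{\Lambda-i+1}$ and add at most $(n-1)n^{\Lambda-i}$.

Following flow backwards, the source is reachable from the tail of any heavy arc, and the head of any heavy arc is reachable from $\omega$. So $A^i$ contains the source and not $\omega$. No flow enters $A^i$, and every arc leaving it has $f(a)\ge u(a)/B_i$. As $f$ has value 1, the capacity of $A^i$ is at most $B_i$. $\square$

**Residual networks:** Given a cover of $G$, form $\hat G$ by contracting each block to a node and joining each such node to a new sink $\omega$ by one edge of infinite cost. We identify node sets of $\hat G-\omega$ with the corresponding subsets of $V$.

A *state* consists of a node set $Z\not\ni\omega$ and a family $\mathcal P$ of at most $\ell$ edge-disjoint paths from $Z$ to $\omega$ in $\hat G$. Its *residual network* has the following arcs.

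- An edge $e$ unused by $\mathcal P$ gives an arc of capacity $c(e)$ in each direction.
- An edge traversed by $\mathcal P$ from $v$ to $w$ gives only the arc from $w$ to $v$, with infinite capacity.

A set $A\supseteq Z$ with $\omega\notin A$ is *admissible* if the total capacity of the arcs leaving it is finite. It is *cheap* if that capacity is at most $\theta$.

No path of $\mathcal P$ can enter an admissible set $A$, so each leaves it exactly once. We call these exit edges the *ports* of $A$. The capacity of $A$ is the cost of its other boundary edges. To *trim* $A$ is to delete those other edges.

The sink edge of every block in $A$ must be a port, so $A$ contains at most $\ell$ blocks. Removing their boundaries, at most $2k\ell=q$ edges, makes $A$ quiet. Hence **a trimmed admissible set is a region**.

**Trials:** A *trial* from a block $X$ starts with $Z=\{X\}$ and $\mathcal P=\emptyset$. It deletes no edges. For $j=0,\dots,\ell$ it performs the following round, in which $|\mathcal P|=j$.

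(a) If there is no cheap set, go to (b). This is always the case for $j=0$. Otherwise, for each $P\in\mathcal P$, let $v_P$ be the first node of $P$ lying in no cheap set. Let $A_P$ be a cheap set containing the predecessor of $v_P$. *Record* the set $A=\bigcup_PA_P$. Choose $P\in\mathcal P$ uniformly at random. If $v_P=\omega$, end the trial. If not, add $v_P$ to $Z$.

(b) There is now no cheap set. Apply Lemma 6 to the residual network, and store $f$ and $A^1,\dots,A^\Lambda$.

(c) Draw a random path $Q$ from a path decomposition of $f$. If $j<\ell$, augment $\mathcal P$ along $Q$. This gives $j+1$ edge-disjoint paths from $Z$ to $\omega$ that use only edges of $\mathcal P$ and $Q$.

Step (a) needs only minimum cut computations. The recorded set is admissible and has capacity at most $\ell\theta$. The outer ends of its ports are exactly the nodes $v_P$.

**Phases:** A phase with budget $\theta$ consists of the following steps.

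1. Compute a cover by Lemma 4, and let $M$ be its size. Run $N$ independent trials from each block.
2. Trim every recorded set, and call the resulting graph $G_1$.
3. Apply Lemma 3 in $G_1$ to the recorded sets together with the blocks. This gives disjoint regions $W_1,\dots,W_m$, whose union we call $W$. Call $\mathrm{Clear}(W_r,\theta)$ for each $r$ in turn.
4. For each stored flow and each of its nonempty sets $A^i$, independently with probability $2^{-i}$, trim $A^i$ and call $\mathrm{Clear}(A^i,B_i)$.

The full algorithm computes the largest optimum $\beta$ of a single-pair problem between two terminals. It then runs phases with budgets $\theta_r=2^r\beta/h$, for $r=0,1,\dots$, until no terminal is active.

### 5.2 Progress

Fix a phase. Let $G$ and $G'$ be the graphs before and after it. Let $D$ be an optimal solution for $G$, put $H=G-D$, and apply Fact 1 to $H$ and $U$.

Call a node *marked* if it belongs to a block and is incident with the boundary of that block. There are at most $2kM$ marked nodes. Weight each tree node by the number of marked nodes in its bag. Applying Lemma 2(b) and then Lemma 2(a) gives a set $T_0$ of at most $4kM/L$ tree nodes.

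A *piece* is the union of the bags of a component left by $T_0$. The pieces are disjoint. Each piece $S$ has at most $L$ marked nodes and satisfies $d_H(S)\le2k$. Put $D_S=D\cap\delta_G(S)$.

An *incidence* is a pair $(X,S)$ such that the piece $S$ contains a marked node of the block $X$. There are at most $2kM$ incidences, and each piece is in at most $L$ of them. Let $\hat S\subseteq V(\hat G)$ consist of the blocks incident with $S$ and the nodes of $S$ that lie in no block.

At most $\ell$ edges leaving $\hat S$ lie outside $D_S$. Indeed, at most $(2k+1)L$ edges leave from block nodes. Every other leaving edge belongs to $\delta_G(S)$, and at most $2k$ edges of $\delta_G(S)$ lie outside $D_S$.

A trial from $X$ can help an incidence $(X,S)$ in two ways.

- A recorded set *seals* $(X,S)$ if none of its ports has its outer end in $\hat S$.
- A stored flow *charges* $(X,S)$ if the family $\mathcal P$ of its round avoids $D_S$, while its random path uses an edge of $D_S$ with probability at least $1/2$.

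**Lemma 7** *For each incidence $(X,S)$, a trial from $X$ seals or charges it with probability at least $(2\ell)^{-(\ell+1)}$.*

**Proof:** Call a state *good* if $Z\subseteq\hat S$ and $\mathcal P$ avoids $D_S$. The initial state is good.

Consider a round that starts in a good state. If step (a) records a set that does not seal the incidence, then some $v_P$ lies in $\hat S$. So the trial continues in a good state with probability at least $1/\ell$. If the flow of step (b) then does not charge the incidence, $Q$ avoids $D_S$ with probability at least $1/2$. In that case the augmented state is good.

Finally, suppose step (b) of round $\ell$ is reached in a good state. An augmenting path avoiding $D_S$ would give $\ell+1$ edge-disjoint paths from $\hat S$ to $\omega$ avoiding $D_S$, which is impossible. So that flow charges the incidence. $\square$

Call a block *sealed* if all its incidences are sealed. Let $b_1$ be the number of unsealed blocks with a charged incidence, and let $b_0$ be the number of other unsealed blocks. Each of the latter has an incidence that is neither sealed nor charged. By Lemma 7 and the choice of $N$,
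$$\mathbb E[b_0]\le2kM/L.\tag{1}$$
Let $b_2$ be the number of regions $W_r$ with $c(D\cap E^+(W_r))>\theta$. Here and below, $E^+$ refers to $G$.

**Lemma 8** $\ \nu(G')\le4k|T_0|+2k(b_0+b_1)+2q\,b_2$.

**Proof:** Call a block *exceptional* if it is unsealed or contains a terminal of $T_0$. Let $R$ consist of $\delta_G(X)$ for every exceptional block $X$, and of $\delta_H(S)$ for every piece $S$ with two neighbours in the tree. Then
$$|R|\le4k|T_0|+2k(b_0+b_1).$$

Put $D_W=D\cap E^+(W)$. We claim that $D_W\cup R$ is a solution for $G_1$. Define
$$H_1=G_1-R-D,\qquad H_2=G_1-R-D_W.$$
Then $H_1\subseteq H$, and $H_1$ and $H_2$ have the same edges touching $W$.

Let $s,t\in U$ be distinct. If either lies in an exceptional block, they are $K$-separated in $H_2$. Otherwise both lie in pieces. Let $S$ be the piece containing $t$. We choose $Y\subseteq S$ with $t\in Y$, $s\notin Y$ and $d_{H_1}(Y)\le k$, as follows.

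- If $S$ has two neighbours, intersect $S$ with the side containing $t$ of a tree cut that separates $s$ from $t$. This works because $\delta_{H_1}(S)=\emptyset$.
- If $S$ has at most one neighbour and $s\notin S$, take $Y=S$.
- If $S$ has at most one neighbour and $s\in S$, any tree cut separating $s$ from $t$ has a side contained in $S$. Take that side, exchanging the names of $s$ and $t$ if necessary.

Let $C$ be the component of $t$ in $H_1[Y]$. Then $d_{H_1}(C)\le k$. We show that $C\subseteq W$.

Suppose that a path in $H_1[S]$ leads from $t$ to a node $v\notin W$. The node $t$ lies in a block and $v$ does not. Let $p$ be the last node of the path that lies in a block, say $X$. The next edge belongs to $\delta(X)$, so $p$ is marked and $(X,S)$ is an incidence. That edge survives in $H_1$, so $X$ is not exceptional. Therefore some recorded set $A$, with $X\subseteq A\subseteq W$, seals $(X,S)$.

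From $p$ onwards, the path stays in $\hat S$ and eventually leaves $A$. Since $A$ is trimmed in $G_1$, the path leaves through a port. The outer end of that port lies in $\hat S$, a contradiction.

Thus $C\subseteq W$, and so $d_{H_2}(C)=d_{H_1}(C)\le k$. This proves the claim.

Now follow the calls in Step 3, starting with the solution $D_W\cup R$. If $W_r$ is not counted by $b_2$, Corollary 1(a) removes the remaining edges of $D_W\cap E^+(W_r)$ from the solution without increasing $|R|$. If $W_r$ is counted by $b_2$, we remove those edges by adding to $R$ at most $2q$ edges that isolate $W_r$. At the end nothing remains of $D_W$. Step 4 cannot increase $\nu$. $\square$

### 5.3 Cost Analysis

Put $\Delta=\mathsf{OPT}(G)-\mathsf{OPT}(G')$. We bound $b_1$ and $b_2$ in terms of $\Delta$. In the next two lemmas we condition on the outcome of the trials, which fixes $b_1$ and $b_2$.

Steps 3 and 4 then form a fixed sequence of operations. Operation $\tau$ calls $\mathrm{Clear}(A_\tau,B_\tau)$ with probability $\theta/B_\tau$, after trimming if necessary. For weights $p$ on edges, write $p(F)=\sum_{e\in F}p(e)$.

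**Lemma 9** *Suppose each operation $\tau$ has non-negative weights $p_\tau$ supported on $D\cap E^+(A_\tau)$. Suppose that, for all $\tau$ and all $e\in D$,*
$$p_\tau(D)\le1,\qquad p_\tau(e)\le\frac{2c(e)}{B_\tau},\qquad \theta\sum_{\tau'}p_{\tau'}(e)\le\rho\,c(e).$$
*Then $\theta\sum_\tau p_\tau(D)\le(2+\rho)\,\mathbb E[\Delta]$.*

**Proof:** Maintain a solution $D'\subseteq D$ for the current graph, initially $D$. After operation $\tau$, replace $D'$ by $D'\setminus E^+(A_\tau)$ if that is a solution. Let $D^*$ be the final set, so that $c(D\setminus D^*)\le\Delta$.

Condition on the history before operation $\tau$, and put $\mu=c(D'\cap E^+(A_\tau))$. By Corollary 1(b), the expected decrease of $c(D')$ is at least
$$\frac{\theta}{B_\tau}\min\{B_\tau,\mu\}\ \ge\ \frac\theta2\,p_\tau(D').$$
Since $D^*\subseteq D'$ at all times, summing over the operations gives
$$\mathbb E\Bigl[\theta\sum_\tau p_\tau(D^*)\Bigr]\le2\,\mathbb E[c(D\setminus D^*)].$$
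The third hypothesis gives $\theta\sum_\tau p_\tau(D\setminus D^*)\le\rho\,c(D\setminus D^*)$. Take expectations and add the two bounds. $\square$

**Lemma 10** *We have $\theta b_2\le4\,\mathbb E[\Delta]$ and*
$$\theta b_1\le(4+4L)\,\mathbb E[\Delta]+4L\cdot2^{-\Lambda}\,\mathsf{OPT}(G).$$
*Moreover, $b_1=0$ if $\theta>2\,\mathsf{OPT}(G)$.*

**Proof:** For each region $W_r$ counted by $b_2$, give its operation weights proportional to $c$ on $D\cap E^+(W_r)$, with total 1. Give all other operations zero weights. Each weight is at most $c(e)/\theta$, and an edge touches at most two of the regions. Lemma 9 with $\rho=2$ gives the first bound.

For each block $X$ counted by $b_1$, choose one charged incidence $(X,S)$ and one flow $f$ that charges it. Different blocks give different stored flows. For $e\in D_S$, let $\pi(e)$ be the probability that $e$ is the first edge of $D_S$ on the random path of $f$.

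The family $\mathcal P$ of that round avoids $D_S$, so both arcs of $e$ have capacity $c(e)$. As $f$ is acyclic, at most one of them carries flow, and we denote this flow by $f(e)$. Thus
$$\tfrac12\le\pi(D_S)\le1,\qquad \pi(e)\le f(e)\le c(e)/\theta.$$
In particular $c(D_S)\ge\theta/2$, which proves the last assertion.

Define the *level* of $e\in D_S$ as the least $i\in\{1,\dots,\Lambda\}$ with $f(e)>c(e)/B_i$, if there is one. An edge of level $i$ touches $A^i$ and satisfies $\pi(e)\le c(e)/B_{i-1}=2c(e)/B_i$. Give it weight $\pi(e)$ in the operation for the set $A^i$ of $f$. All other weights are zero.

The edges without a level have total $\pi$-weight at most $c(D_S)/B_\Lambda$. So the weights assigned for $X$ total at least $\frac12-c(D_S)/B_\Lambda$.

An edge belongs to $D_S$ for at most two pieces, and each piece is chosen by at most $L$ blocks. Hence Lemma 9 applies with $\rho=2L$. For the same reason, the sum of $c(D_S)$ over the chosen incidences is at most $2L\,c(D)$. We obtain
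$$\frac{\theta b_1}{2}-2L\cdot2^{-\Lambda}c(D)\le(2+2L)\,\mathbb E[\Delta].\qquad\square$$

**Theorem 2** *For every fixed $K\ge2$ there is a randomized algorithm for edge-weighted $K$-route multiway cut in undirected graphs that runs in expected polynomial time and returns a feasible solution of expected cost $O(\log\log h)\cdot\mathsf{OPT}$. The hidden constant depends only on $K$.*

**Proof:** The algorithm stops only when no terminal is active, so its output is feasible.

*Cost of a phase.* A phase has at most $N(\ell+1)M$ recorded sets and at most that many stored flows. Steps 2 and 3 therefore have expected cost $O(\theta M)$. In Step 4, each set $A^i$ contributes at most
$$2^{-i}(1+\alpha^2)B_i=(1+\alpha^2)\theta$$
in expectation. By Lemma 4, the expected cost of the phase is $O(\Lambda\,\theta\,\nu(G))$.

*Progress of a phase.* By (1), Lemma 4 and the choice of $L$,
$$4k|T_0|+2k\,\mathbb E[b_0]\le\frac{20k^2M}{L}\le\frac{960k^4}{L}\,\nu(G)=\frac{\nu(G)}4.$$
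Let $\mathsf{OPT}$ denote the optimum of the original instance. Combine Lemmas 8 and 10 and average over the trials. For a constant $C$ this gives
$$\mathbb E[\nu(G')]\le\frac{\nu(G)}4+\frac C\theta\Bigl(\mathbb E[\Delta]+2^{-\Lambda}\,\mathsf{OPT}\cdot\mathbf 1[\theta\le2\,\mathsf{OPT}]\Bigr).\tag{2}$$

*Summing over phases.* Let $\nu_r$ be the value of $\nu$ before phase $r$, and let $\Delta_r$ be the decrease of the optimum during it. Both are zero after termination. Put $y_r=\theta_r\,\mathbb E[\nu_r]$. Since $\theta_{r+1}=2\theta_r$, inequality (2) yields
$$y_{r+1}\le\frac{y_r}2+2C\Bigl(\mathbb E[\Delta_r]+2^{-\Lambda}\,\mathsf{OPT}\cdot\mathbf 1[\theta_r\le2\,\mathsf{OPT}]\Bigr).$$

The union of the single-pair optima is a solution, so $\beta\le\mathsf{OPT}\le h^2\beta$. It follows that $y_0\le(\beta/h)\cdot h\le\mathsf{OPT}$. It also follows that at most $\log_2(4h^3)\le2^\Lambda$ phases have $\theta_r\le2\,\mathsf{OPT}$. Finally, $\sum_r\Delta_r\le\mathsf{OPT}$. Summing the recurrence gives
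$$\sum_r y_r\le(2+8C)\,\mathsf{OPT}.$$
The expected total cost is therefore $O(\Lambda)\sum_ry_r=O(\log\log h)\cdot\mathsf{OPT}$.

*Running time.* Phase $r$ is executed with probability at most $\mathbb E[\nu_r]=y_r/\theta_r=O(h^3/2^r)$. It takes time polynomial in $r$ and the input size. So the expected running time is polynomial. $\square$

## 6 Conclusions

For every fixed $K$, edge-weighted $K$-route multiway cut can be approximated within $O(\log\log h)$ without relaxing the threshold, and within a constant for unit costs.

We have not obtained a constant ratio for general costs. The only non-constant loss occurs in Step 4, which spends the same amount on each of $\Lambda$ scales because it does not know where the flow meets the optimum. It would also be useful to reduce the dependence on $K$, in both the ratio and the running time. Our analysis relies on Gomory–Hu trees and on each deleted edge touching at most two pieces, so it does not cover node-disjoint paths or node deletions.
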